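# CONVEX CONSTRAINTS IN MONTE CARLO: A THRESHOLD IN DIMENSION THREE AND AN ASYMPTOTIC WORST-CASE PRICE OF d/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonparametric maximum likelihood reweights simulation output so that its mean falls in a set $B$ known to contain the true mean. Under equality constraints it is asymptotically equivalent to control variates. We determine how far this guarantee extends to closed convex $B$, for iid output with finite, nonsingular covariance. Let $k$ be the dimension left after equality constraints and unconstrained directions are removed. If $k\le 3$, the asymptotic absolute error for each linear function of the mean is stochastically no larger than that of control variates. If $k\ge4$, the worst-case ratio of asymptotic mean squared errors lies in $(k/4,(k+1)/4]$. No other reweighting improves the leading constant for all linear functions at once. For normal output in $\mathbb R^d$, we construct a polyhedral cone on which every estimator that respects the constraint has, for some mean and some linear function, at least $d/4-O(\sqrt{d\log d})$ times the mean squared error of the sample mean.

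## 1 INTRODUCTION

Consider estimating $\alpha=v^TE\mathbf X$ from $n$ iid copies of a random vector $\mathbf X\in\mathbb R^d$ whose mean is known to lie in a set $B$. Szechtman and Glynn (2001) proposed weighting the replications by nonparametric maximum likelihood, subject to the weighted mean lying in $B$. For an equality constraint, they proved that the result agrees asymptotically with the control variates estimator. Their motivating examples, however, involve inequalities. This raises two questions. When is it safe to impose true inequalities in addition to the equalities? When it is unsafe, can different weights repair the damage?

We answer both for closed convex $B$, assuming a finite, nonsingular covariance matrix and letting $n\to\infty$ with $d$ fixed. Section 2 defines the rank $k$ of a constraint and reduces the problem to the projection of a normal vector. Section 3 proves that constraints of rank at most three are safe at every confidence level, and that for $k\ge4$ the asymptotic mean squared error grows by a factor of at most $(k+1)/4$. Section 4 shows, for normal output, that every method respecting the constraint has worst-case factor at least $(1-o(1))d/4$, the worst case being over $B$, the mean and $v$. Section 5 gives an example with factor greater than $k/4$, so the threshold three is exact.

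The normal problem has a history in restricted estimation. Iwasa and Moritani (2002) proved that, in the plane, projection onto a convex set containing the mean cannot lower the probability of a convex set symmetric about the mean. Losses in higher dimensions are known for particular sets. Fernández, Rueda, and Salvador (1999) treat circular cones, and Shinozaki and Chang (1999) show that the orthant fails from dimension five on. Freyberger and Kappenberg (2026) give a recent treatment of linear inequalities. To our knowledge, the case of arbitrary convex sets in dimension three was unresolved, and the bound $(k+1)/4$ is new. The circular cone of Section 5 is not new, and serves to show that these results are sharp.

The closest precedent we know for Section 4 is due to Abowd et al. (2021). They show that requiring nonnegatively weighted data costs a logarithmic factor in differentially private counting. Our construction instead uses the random spherical codes of Shannon (1959).

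Our three-dimensional result concerns one linear function at a time, and therefore also covers all quadratic losses. We do not decide whether the planar theorem extends to every symmetric convex set in $\mathbb R^3$.

## 2 CONVEX CONSTRAINTS AND THEIR RANK

Let $\mathbf X$ have mean $\mu$ and finite, nonsingular covariance matrix $\Sigma$. Let $B\ni\mu$ be closed and convex. Given iid copies $\mathbf X_1,\dots,\mathbf X_n$, let $p^*$ solve

$$\max\prod_{i=1}^np_i\quad\text{subject to}\quad p_i>0,\quad\sum_ip_i=1,\quad\sum_ip_i\mathbf X_i\in B.\tag{1}$$

Put $\hat\mu_B(n)=\sum_ip_i^*\mathbf X_i$ and $\alpha_B(n)=v^T\hat\mu_B(n)$. If (1) is infeasible, we use equal weights. The weights do not depend on $v$, which we take to be a unit vector.

The equality constraints implied by $B$ are the linear functions constant on $B$. Using them as control variates gives a normal limit with variance

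$$\sigma_B^2=\min\{\operatorname{var}((v-\lambda)^T\mathbf X):\lambda^Tx\text{ is constant on }B\}.$$

This is our benchmark. If $B$ has an interior point, it is the variance of crude Monte Carlo.

Let $\mathcal L(B)=\{w:B+\mathbb Rw=B\}$ be the space of unconstrained directions. Define the *rank* of $B$ by

$$k(B)=\dim B-\dim\mathcal L(B),$$

where $\dim B$ is the dimension of the affine hull. Invertible affine maps preserve rank.

**Example 1** Pure equality constraints have rank zero. The importance sampling constraint $B=[0,1]\times\{1\}$ of Szechtman and Glynn (2001) has rank one.

**Example 2** Suppose that $B=\{x:Ax=a,\ Cx\in D\}$, where $C$ has $j$ rows and $D$ is closed and convex. Every direction of the affine hull that lies in $\ker C$ belongs to $\mathcal L(B)$, so $k(B)\le j$. Thus any number of control variates, together with upper and lower bounds on three further expectations, gives rank at most three. The bounds might come from Lyapunov functions or from the Cramér-Lundberg inequality.

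Write $\Pi_K$ for Euclidean projection onto a closed convex set $K$, and recall that it is 1-Lipschitz. With $\bar{\mathbf X}$ the sample mean, put

$$G_n=\sqrt n\,\Sigma^{-1/2}(\bar{\mathbf X}-\mu),\qquad K_n(B)=\sqrt n\,\Sigma^{-1/2}(B-\mu).$$

The following approximation is of a standard kind; see Owen (1990) and Moon and Schorfheide (2009). We prove the version that we need.

**Proposition 1.** For every $\epsilon>0$ and all large $n$, there is an event of probability at least $1-\epsilon$ on which, for every closed convex $B\ni\mu$, problem (1) has a solution and

$$\big|\sqrt n\,\Sigma^{-1/2}(\hat\mu_B(n)-\mu)-\Pi_{K_n(B)}G_n\big|\le\epsilon .$$

**Proof.** By affine equivariance we may take $\mu=0$ and $\Sigma=I$. Put $W_i=n^{-1/2}(\mathbf X_i-\bar{\mathbf X})$. Almost surely, $\hat\Sigma=\sum_iW_iW_i^T\to I$ and $\max_i|W_i|\to0$. Let $\psi(u)=u-\log(1+u)$ and

$$\ell_n(y)=\inf\Big\{\sum_i\psi(u_i):u_i>-1,\ \sum_iu_i=0,\ \sum_iu_iW_i=y\Big\}.$$

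This function is convex and nonnegative, and $\ell_n(0)=0$. The substitution $u_i=np_i-1$ shows that $\hat y=\sqrt n\,\hat\mu_B(n)-G_n$ minimizes $\ell_n$ over $K_n(B)-G_n$. By compactness, a solution exists whenever $\ell_n$ is finite somewhere on that set.

Almost surely, $\ell_n(y)\to|y|^2/2$ uniformly on bounded sets. For the upper bound, take $u_i=W_i^T\hat\Sigma^{-1}y$ and use $\psi(u)\sim u^2/2$ as $u\to0$. For the lower bound, sum the inequality $\psi(u_i)\ge a_iu_i-\psi(-a_i)$, valid for $a_i<1$, with $a_i=W_i^Ty$.

Now suppose that $|G_n|\le M$ and that $|\ell_n(y)-|y|^2/2|\le\delta<1/4$ for $|y|\le M+1$. The point of least norm in $K_n(B)-G_n$ is $y^*=\Pi_{K_n(B)}G_n-G_n$, and $|y^*|\le M$. By convexity, $|y|\ge M+1$ implies

$$\ell_n(y)\ge(M+1)^2/2-\delta>\ell_n(y^*).$$

Hence $|\hat y|<M+1$, and

$$|\hat y-y^*|^2\le|\hat y|^2-|y^*|^2\le4\delta .$$

Since $(G_n)$ is tight, it suffices to take $M$ large and $\delta$ small. ■

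## 3 NONPARAMETRIC MAXIMUM LIKELIHOOD COMPARED WITH CONTROL VARIATES

Let $N$ be a standard normal variable, with density $\varphi$. For $k\ge3$, let $Z$ be standard normal in $\mathbb R^k$ and put

$$\pi_k(t)=P\Big(\frac{Z_1+|Z|}2\le t\Big).$$

If $0\in K$, then $\Pi_KZ$ lies in the ball with diameter $[0,Z]$, so its first coordinate is at most $(Z_1+|Z|)/2$. This controls one tail. We will show that the same bound, in distribution, controls both tails together.

The proof cuts space into half-planes. The next proposition is the calculation needed on each of them. For $t>0$, $g\ge0$ and $r\ge0$, define

$$a(r)=-t(1+g^2)-gr,\qquad b(r)=\min_{0\le\lambda\le g}\{t(1+\lambda^2)-\lambda r\},$$

$$F(r)=P(a(r)\le N\le b(r)).$$

Since $t-gr\le b(r)\le t$, we have $|b(r)|\le|a(r)|$.

**Proposition 2.** Let $k\ge3$, and let $R$ have the $\chi_{k-1}$ distribution.

(i) $P(|N|\le t)\ge\pi_k(t)$, with equality if $k=3$.

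(ii) If $h\ge0$ is nonincreasing on $(0,\infty)$ and $Eh(R)=1$, then $E[F(R)h(R)]\ge\pi_k(t)$.

**Proof.** Take $R=|(Z_2,\dots,Z_k)|$. Given $|Z|=\rho$, the density of $Z_1$ on $[-\rho,\rho]$ is proportional to $(\rho^2-x^2)^{(k-3)/2}$. It is symmetric and nonincreasing in $|x|$. For $k=3$ it is constant, which is Archimedes' theorem on spherical zones.

Consequently, when $\rho>t$, every subinterval of length $2t$ has at least the probability of $[-\rho,-\rho+2t]$, with equality if $k=3$. The latter interval describes the event $(Z_1+|Z|)/2\le t$. When $\rho\le t$, this event and $\{|Z_1|\le t\}$ are both certain. This proves (i).

We next prove (ii) for $h=1$. On the half-circle $x^2+r^2=\rho^2$, $r\ge0$, let $U$ be the set of $x$ with $x>b(r)$, and let $D$ be the set of $x$ with $x<a(r)$. If $\rho\le t$, both are empty, because $a(r)\le-t$ and $x+\lambda r\le\rho\sqrt{1+\lambda^2}$. If $\rho>t$, we claim that

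$$x-x'\ge2t\quad\text{for all }x\in U\cup\{\rho\},\ x'\in D\cup\{-\rho\}.\tag{2}$$

This is clear for $x=\rho$, since $x'<-t$.

Let $x\in U$, and write $(x,r)=\rho(\sin\omega,\cos\omega)$ with $|\omega|\le\pi/2$. There is $\lambda=\tan\beta\in[0,g]$, with $0\le\beta<\pi/2$, for which $x+\lambda r>t(1+\lambda^2)$. Equivalently,

$$\sin(\omega+\beta)>\frac t{\rho\cos\beta}=:\sin\gamma,\qquad 0<\gamma<\pi/2.$$

Thus $\omega>\gamma-\beta$, and

$$x>\rho\sin(\gamma-\beta)=2t-\rho\sin(\gamma+\beta).\tag{3}$$

This gives (2) for $x'=-\rho$. If $x'\in D$, write $(x',r')=\rho(\sin\omega',\cos\omega')$ with $|\omega'|\le\pi/2$. For the same $\lambda$,

$$x'+\lambda r'\le x'+gr'<-t(1+g^2)\le-t(1+\lambda^2).$$

Hence $\sin(\omega'+\beta)<-\sin\gamma$, so $-\pi/2\le\omega'<-\gamma-\beta$ and $x'<-\rho\sin(\gamma+\beta)$. Together with (3), this proves (2).

By (2), some open subinterval of $[-\rho,\rho]$ of length $2t$ avoids $U\cup D$. Integrating over $\rho$ gives

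$$EF(R)\ge\pi_k(t).\tag{4}$$

Finally, consider general $h$. The minimum defining $b$ is attained at $\lambda(r)=\min(g,r/(2t))$, and $b'(r)=-\lambda(r)$. Therefore

$$F'=\varphi(a)\big[g-\lambda e^{(a^2-b^2)/2}\big].$$

The bracket is nonincreasing, because $\lambda(r)$ is nondecreasing and $(a^2-b^2)'/2=g|a|+\lambda b\ge0$. So $F$ is unimodal. Moreover, $F(0)\ge P(|N|\le t)\ge\pi_k(t)$. It follows that $\{r:F(r)\ge\pi_k(t)\}$ is an interval starting at zero.

Its right endpoint $r_0$ is positive by (4). If $r_0=\infty$, (ii) is immediate. Otherwise $F(r)-\pi_k(t)$ and $h(r)-h(r_0)$ never have opposite signs, so

$$E[(F(R)-\pi_k(t))h(R)]\ge h(r_0)\,E[F(R)-\pi_k(t)]\ge0.\qquad■$$

**Proposition 3.** Let $k\ge3$, let $K\subseteq\mathbb R^k$ be closed and convex with $0\in K$, and let $e$ be a unit vector. Then $S=e^T\Pi_KZ$ satisfies

$$P(|S|\le t)\ge\pi_k(t)\quad\text{for all }t>0.\tag{5}$$

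In particular, $ES^2\le(k+1)/4$. If $k=3$, then $|S|$ is stochastically no larger than $|N|$.

**Proof.** We may take $e$ to be the first coordinate vector. We may also take $K$ to be a polyhedron. Indeed, $K$ is the intersection of a decreasing sequence of polyhedra. Their projections converge pointwise to $\Pi_K$, and (5) passes to the limit because $[-t,t]$ is closed. Write

$$K=\{(s,y)\in\mathbb R\times\mathbb R^{k-1}:\beta_is+m_i^Ty\le c_i\text{ for all }i\},$$

and let $K_0=\{y:(0,y)\in K\}$ be the central slice. Write $Z=(Z_1,Z')$.

If $Z'\in K_0$, then $\Pi_K$ fixes $(0,Z')$, so $|S|\le|Z_1|$. On this event, (5) holds conditionally by Proposition 2(i).

If $Z'\notin K_0$, write $Z'=q+ru$, where $q=\Pi_{K_0}Z'$, $r>0$ and $|u|=1$. We prove (5) conditionally on $(q,u)$, first finding the law of $r$.

Suppose that $q$ lies in the relative interior of a face of $K_0$ having codimension $j$ in $\mathbb R^{k-1}$, where $1\le j\le k-1$. Then $ru$ ranges over the normal cone of that face, which is $j$-dimensional and orthogonal to the face. On this region Lebesgue measure is $dq\,du\,r^{j-1}dr$. So the conditional density of $r$ is proportional to

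$$r^{j-1}e^{-rq^Tu-r^2/2}.$$

Here $q^Tu\ge0$, because $0\in K_0$. The ratio of this density to the $\chi_{k-1}$ density is a multiple of $r^{j-k+1}e^{-rq^Tu}$, and is therefore nonincreasing. The variable $Z_1$ is independent of $(q,u,r)$.

Next we locate the projection. The vector $u$ is a combination $\sum_i\theta_im_i$, with $\theta_i\ge0$, of the normals of the constraints active at $q$. With $g=-\sum_i\theta_i\beta_i$, it follows that

$$u^T(y-q)\le gs\quad\text{for all }(s,y)\in K.\tag{6}$$

The number $g$ does not depend on $r$ or $Z_1$. Reflecting the first coordinate if necessary, we assume $g\ge0$.

Write $\Pi_KZ=(S,y)$ and $\eta=u^T(y-q)$. Since $(0,q)\in K$, we have $(Z-\Pi_KZ)^T((0,q)-\Pi_KZ)\le0$. Hence

$$S^2+\eta^2\le S^2+|y-q|^2\le SZ_1+\eta r.\tag{7}$$

For $S\ne0$, put $\lambda=\eta/S$. If $S>t$, then $\lambda\le g$ by (6), and (7) gives

$$Z_1>t(1+\lambda^2)-\lambda r\ge b(r).$$

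The last inequality also holds for negative $\lambda$, since $b(r)\le t$. If $S<-t$, then $\lambda\ge g$ by (6), and (7) gives

$$Z_1<-t(1+\lambda^2)-\lambda r\le a(r).$$

Thus $P(|S|\le t\mid q,u,r)\ge F(r)$, and Proposition 2(ii) completes the proof of (5).

The remaining assertions follow from $E(Z_1+|Z|)^2=k+1$ and Proposition 2(i). ■

Proposition 3 is an exact statement about a trivariate normal mean with known covariance. Under any true closed convex restriction, the restricted maximum likelihood estimator of a linear function is at least as concentrated about the true value as the unrestricted one. We now return to simulation.

**Theorem 1.** Suppose that $\mathbf X$ has finite, nonsingular covariance. In the suprema below, $v$ ranges over unit vectors and $B$ over closed convex sets containing $E\mathbf X$.

(a) For every bounded, Lipschitz, nondecreasing $f:[0,\infty)\to\mathbb R$,

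$$\limsup_{n\to\infty}\ \sup_{v,\,B:\,k(B)\le3}\Big[Ef\big(\sqrt n\,|\alpha_B(n)-\alpha|\big)-Ef(\sigma_B|N|)\Big]\le0 .$$

(b) For every $0<M<\infty$,

$$\limsup_{n\to\infty}\ \sup_{v,\,B}\Big[E\min\{n(\alpha_B(n)-\alpha)^2,M\}-\max\Big\{1,\frac{k(B)+1}4\Big\}\sigma_B^2\Big]\le0 .$$

**Proof.** In (b), set $f(x)=\min(x^2,M)$. Put $w=\Sigma^{1/2}v$ and $K=K_n(B)$, and let $Z$ now be standard normal in $\mathbb R^d$. The functions $z\mapsto f(|w^T\Pi_Kz|)$ are uniformly bounded and uniformly Lipschitz, and $G_n\Rightarrow Z$. Together with Proposition 1, this gives

$$Ef\big(\sqrt n\,|\alpha_B(n)-\alpha|\big)=Ef(|w^T\Pi_KZ|)+o(1),$$

uniformly in $v$ and $B$.

Decompose the span of $K$ orthogonally as $V\oplus\mathcal L$, where $\mathcal L=\mathcal L(K)$ and $\dim V=k(B)$. Subscripts will denote components in these spaces. Since $K=(K\cap V)+\mathcal L$,

$$w^T\Pi_KZ=w_V^T\Pi_{K\cap V}Z_V+w_{\mathcal L}^TZ_{\mathcal L},\tag{8}$$

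and the two terms are independent. Moreover, $\lambda^Tx$ is constant on $B$ exactly when $\Sigma^{1/2}\lambda$ is orthogonal to the span of $K$. Hence $\sigma_B^2=|w_V|^2+|w_{\mathcal L}|^2$.

Apply Proposition 3 to $K\cap V$, embedding $V$ in $\mathbb R^3$ if $k(B)<3$. The first term of (8) has second moment at most $\max\{1,(k(B)+1)/4\}|w_V|^2$. The second has mean zero and variance $|w_{\mathcal L}|^2$. This proves (b).

If $k(B)\le3$, the absolute value of the first term is stochastically at most $|w_V||N|$. The function $x\mapsto Ef(|x+w_{\mathcal L}^TZ_{\mathcal L}|)$ is even and nondecreasing in $|x|$. Replacing the first term by an independent $N(0,|w_V|^2)$ variable can therefore only increase the expected loss. This proves (a). ■

For fixed $B$ with $k(B)\le3$ and $\sigma_B>0$, approximating an indicator by Lipschitz functions gives

$$\liminf_{n\to\infty}P\big(\sqrt n\,|\alpha_B(n)-\alpha|\le t\big)\ge P(\sigma_B|N|\le t).$$

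So the usual control variates confidence interval keeps at least its nominal asymptotic coverage when it is recentered at $\alpha_B(n)$.

## 4 A LOWER BOUND FOR ARBITRARY WEIGHTS

One might hope to remove the factor in Theorem 1(b) by changing the objective in (1), as in the weighted estimators of Glasserman and Yu (2005), or by allowing negative or randomized weights. We show that its leading constant cannot be reduced as long as the weighted mean respects the constraint.

The hard set comes from a random code for the Gaussian channel with unit signal-to-noise ratio, at a rate slightly above the capacity $\frac12\log2$. There are then too many codewords to identify the true one. There are still few enough that their convex hull extends only a limited distance in the observed direction.

**Proposition 4.** There is a constant $C_0$ such that, for all large $m$, there exist $c_1,\dots,c_H\in\mathbb R^m$ of norm $\sqrt m$ with the following property. Let $K=\operatorname{conv}\{\pm c_1,\dots,\pm c_H\}$. Let $J$ be uniform on $\{1,\dots,H\}$, and let $Y=c_J+\xi$, with $\xi$ an independent standard normal vector. Then every possibly randomized $K$-valued function $T$ of $Y$ satisfies

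$$E\,c_J^T(c_J-T)/\sqrt m\ \ge\ \sqrt m/2-C_0\sqrt{\log m}.$$

**Proof.** Put $x=\sqrt{m\log m}$, $\tau=2^{m/2}e^x$ and $H=\lceil m\tau\rceil$. Draw the $c_j$ independently and uniformly from the sphere of radius $\sqrt m$. Given the code and $Y$, let $w_j\propto e^{c_j^TY}$ be the conditional probability that $J=j$, and put $\bar c=\sum_jw_jc_j$. For each code and every $T$,

$$E\,c_J^TT=E\,\bar c^{\,T}T\le E\max_i|c_i^T\bar c| .$$

It therefore suffices to show that the right side, averaged over codes, is at most $m/2+O(x)$.

Write $c_j=a_jY/|Y|+c_j^\perp$, with $c_j^\perp$ orthogonal to $Y$. Then

$$\max_i|c_i^T\bar c|\le\max_ia_i^2+\sqrt m\,\Big|\sum_jw_jc_j^\perp\Big|.\tag{9}$$

We begin with the second term. Let $\varphi_m$ be the standard normal density on $\mathbb R^m$. Relative to the uniform laws and Lebesgue measure, the code and $Y$ have joint density $H^{-1}\sum_j\varphi_m(Y-c_j)$. This density and the weights are unchanged when a single $c_j^\perp$ changes sign. The cross terms therefore vanish, and

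$$E\Big|\sum_jw_jc_j^\perp\Big|^2\le m\,E\sum_jw_j^2=m\,Ew_J.\tag{10}$$

To bound $Ew_J$, we use a change of measure familiar from channel coding converses; compare Verdú and Han (1994). If $q$ is the $N(0,2I)$ density, then

$$\frac{\varphi_m(Y-c_J)}{q(Y)}=2^{m/2}e^U,\qquad U=\frac{m-|\xi|^2}4+\frac{c_J^T\xi}2 .$$

For $\theta\ge0$,

$$Ee^{\theta U}=(1+\theta/2)^{-m/2}\exp\Big(\frac{m\theta}4+\frac{m\theta^2}{8(1+\theta/2)}\Big)\le e^{m\theta^2/4}.$$

Hence $P(U>x)\le e^{-x^2/m}=1/m$. For each code,

$$E[w_J;U\le x]\le\frac1H\sum_j\int w_j(y)\,\tau q(y)\,dy=\frac\tau H\le\frac1m .$$

So $Ew_J\le2/m$. By (10), the second term of (9) has mean at most $\sqrt{2m}$.

For the first term, note that when $i\ne J$, the vector $c_i$ is independent of $Y$. Thus $a_i^2/m$ is distributed as one squared coordinate of a uniform unit vector. The sum of two such squared coordinates exceeds $s$ with probability $(1-s)^{(m-2)/2}$. Consequently, for large $m$,

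$$P\Big(\max_{i\ne J}a_i^2>\frac m2+2x\Big)\le H\Big(\frac12-\frac{2x}m\Big)^{(m-2)/2}\le4me^{-x+4x/m}\le\frac1m .$$

Since $a_i^2\le m$, we obtain $E\max_{i\ne J}(a_i^2-m/2)_+\le2x+1$.

Finally, $a_J^2=mA/(A+A')$, where $A$ is distributed as $(\sqrt m+N)^2$ and $A'$ is an independent $\chi^2_{m-1}$ variable. We have $E(A-A')^2=O(m)$ and $E(A')^{-2}=O(m^{-2})$. By the Cauchy-Schwarz inequality,

$$E\Big|a_J^2-\frac m2\Big|\le\frac m2E\frac{|A-A'|}{A'}=O(\sqrt m).$$

Thus the right side of (9) has mean at most $m/2+O(x)$. ■

**Theorem 2.** There is a constant $C$ such that, for all large $d$, some polyhedral cone $B\subset\mathbb R^d$ has the following property. Let $\mathbf X_1,\mathbf X_2,\dots$ be iid $N(\mu,I)$ with $\mu\in B$. Let $T_n$ be any possibly randomized function of the first $n$ replications, with $\inf_{\mu\in B}P_\mu(T_n\in B)\to1$. Then

$$\liminf_{n\to\infty}\ \sup_{\mu\in B,\ |v|=1}E_\mu\min\{n(v^TT_n-v^T\mu)^2,d^2\}\ \ge\ \frac d4-C\sqrt{d\log d}.\tag{11}$$

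For $T_n=\hat\mu_B(n)$, the upper limit of the same supremum is at most $(d+1)/4$.

**Proof.** Take $m=d-1$ and $K$ from Proposition 4, and set

$$B=\{(s,y):s\ge0,\ y\in(s/d^2)K\}.$$

Consider the means $\mu_j=n^{-1/2}(d^2,c_j)\in B$. Under $\mu_j$, the last $m$ coordinates of $\sqrt n\,\bar{\mathbf X}$ have the law of $c_j+\xi$. This vector is sufficient for $j$, so the remaining data act only as randomization.

Write $\sqrt n\,T_n=(s,y)$ and $D_j=c_j^T(c_j-\Pi_Ky)/\sqrt m$. Then $0\le D_j\le2\sqrt m\le d$. Proposition 4 supplies an index $j$, depending on $n$, with

$$E_{\mu_j}D_j\ge\sqrt m/2-C_0\sqrt{\log m}.\tag{12}$$

Let $Q_n$ be the supremum in (11). We need only consider those $n$ for which $Q_n\le d$. Taking $v$ to be the first coordinate vector gives $P_{\mu_j}(|s-d^2|>d)\le1/d$. If $T_n\in B$ and $|s-d^2|\le d$, then $|y-\Pi_Ky|\le\sqrt m/d\le1$, so

$$D_j\le\min\{|c_j^T(c_j-y)|/\sqrt m,\ d\}+1 .$$

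Now take $v=(0,c_j/\sqrt m)$, and use $D_j\le d$ on the complementary event. This yields $E_{\mu_j}D_j\le\sqrt{Q_n}+2+o(1)$. Combining with (12) and squaring proves (11).

The last assertion is Theorem 1(b), applied to the standard normal vector $\mathbf X-\mu$ and the sets $B-\mu$. ■

The sample mean has normalized mean squared error one for every $\mu$ and $v$. So (11) measures the cost of making a single set of weights both satisfy the constraint and serve all estimands. By Proposition 1, nonparametric maximum likelihood meets the feasibility hypothesis, and its worst case is therefore optimal to leading order.

The supremum over $v$ cannot be dropped. If $v$ is specified in advance, clipping the control variates estimate to the closure of the interval $v^TB$ never increases its error.

## 5 A NUMERICAL EXAMPLE

Let $\mathbf X$ have any law with finite, nonsingular covariance, and fix $v$ and $3\le k\le d$. Choose orthonormal coordinates $z_1,\dots,z_d$ for $\Sigma^{-1/2}(x-\mu)$, with the first axis along $\Sigma^{1/2}v$. Let

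$$B=\{x:z_1\ge(z_2^2+\dots+z_k^2)^{1/2}\}.$$

This is a circular cone in the first $k$ coordinates, with the true mean at its vertex. It has rank $k$, and $\sigma_B^2=\operatorname{var}(v^T\mathbf X)$. Since $K_n(B)$ does not depend on $n$, Proposition 1 gives

$$\sqrt n(\alpha_B(n)-\alpha)\Rightarrow\sigma_BS,\qquad S=\max\{N,(N+R)/2,0\},$$

where $R$ is a $\chi_{k-1}$ variable independent of $N$.

We have $E(N+R)^2/4=k/4$, and $S$ differs from $(N+R)/2$ only when $|N|>R$. Reflecting the event $N<-R$ onto $N>R$ gives

$$\begin{aligned}
ES^2&=\frac k4+E\Big[N^2-\frac{(N+R)^2}4-\frac{(N-R)^2}4;\,N>R\Big]\\
&=\frac k4+\frac12E[N^2-R^2;\,N>R]\ >\ \frac k4 .
\end{aligned}$$

In polar coordinates, the excess over $k/4$ equals

$$\frac k2\int_0^{\pi/4}\cos2\omega\,\sin^{k-2}\omega\,d\omega\Big/\int_0^\pi\sin^{k-2}\omega\,d\omega .$$

Table 1 lists the first three values of $ES^2$.

Table 1: Asymptotic Mean Squared Error Relative to the Benchmark $\sigma_B^2$

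| Rank $k$ | Circular cone | Bound from Theorem 1 |
|---|---|---|
| 3 | $1/2+\sqrt2/4\approx0.854$ | 1 |
| 4 | $3/4+1/\pi\approx1.068$ | 1.25 |
| 5 | $1/2+9\sqrt2/16\approx1.295$ | 1.5 |

For every $k\ge4$ we have $ES^2>1$, so Theorem 1(a) fails at rank $k$ for the loss $\min(x^2,M)$ with $M$ large. Together with Theorem 1(b), the example places the worst-case ratio of asymptotic mean squared errors at each such rank in $(k/4,(k+1)/4]$.
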